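# THE PARAMETRIC COMPONENT OF A SMOOTH HYBRID MODEL: EFFICIENT TAIL INFERENCE AND A PREFERENCE FOR THE WRONG CENTER

Claude

*Autonomous unpublished manuscript*

A parametric family can be extended by giving its probability integral transform a density from an infinite-dimensional exponential family. We study the posterior of the original parameter $\theta$, whose efficient information is zero. The parameter set is compact, the Legendre coefficients have normal priors with geometric or stretched exponential decay, and the true log density of the transform lies in the reproducing kernel Hilbert space of the prior. When moving $\theta$ changes the tails, we prove, under regularity conditions, a Bernstein–von Mises theorem with asymptotically exact coverage and optimal variance. For the generalized Pareto family with index $0<\xi<1$, this gives inference for $\xi$ without a threshold, within a logarithmic factor of the parametric rate and, for fixed prior scale, with the exact minimax constant. When a move of $\theta$ can be absorbed by the nonparametric component, the posterior concentrates on the minimizers of an explicit criterion. With fixed prior scale and weights $2^j$, the posterior of a correctly specified logistic location concentrates at distance $\log 9$ from the truth.

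*Key words and phrases.* Bernstein–von Mises theorem, Gaussian process prior, inconsistency, marginal likelihood, minimax constant, tail index.

**1. Introduction.** A common way to guard against the failure of a parametric model $\{F_\theta\}$ is to let $F_\theta(Y)$ have an unknown density $g$ on the unit interval. The density of $Y$ is then the hybrid

$$f_\theta(y)\,g(F_\theta(y)). \tag{1}$$

Verdinelli and Wasserman (1998) expanded $\log g$ in Legendre polynomials with normal coefficients and used (1) to test fit. They left $\theta$ free in the expectation that it would capture the main features of the data, such as location and scale, leaving only the departures to $g$. Their theory, however, holds $\theta$ fixed.

We ask what the posterior of $\theta$ does. Every positive density can be written as (1) for every $\theta$, so the usual semiparametric theory gives no answer. The question is also practical. When $F_\theta$ is generalized Pareto, (1) is used to model extremes without selecting a threshold [Naveau, Huser, Ribereau and Hannart (2016), Tokdar, Jiang and Cunningham (2022)], and the quantity of main interest is a coordinate of $\theta$.

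We take the parameter set to be compact and give the $j$th coefficient prior standard deviation $\tau\exp(-\beta j^r)$, $0<r\le1$. This includes the choice $\tau2^{-j}$ of Verdinelli and Wasserman. The true $\log g$ is assumed to lie in the reproducing kernel Hilbert space of the prior. The data can then resolve about $k=(\log n/2\beta)^{1/r}$ coefficients. We find two kinds of behavior.

Suppose first that moving $\theta$ changes the tails in a way that no smooth $g$ can undo. Under regularity conditions the posterior is asymptotically normal, credible intervals are asymptotic confidence intervals, and no estimator has smaller local asymptotic minimax risk. For a generalized Pareto index $0<\xi<1$ the asymptotic variance is

$$(1+\xi)^2/K_n,\qquad K_n=n\,g(1)/k^2 .$$

This is the variance of the maximum likelihood estimator based on $K_n$ exceedances [Smith (1987)]. Yet $K_n$ is within a logarithmic factor of $n$, and there is no asymptotic bias. In the normal family, too, the information about location and scale comes from the two tails.

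Suppose instead that a move of $\theta$ can be undone within the Hilbert space. Then a determinant in the marginal likelihood drives the posterior. If $\tau$ is fixed, it can reward poor fit even when the parametric model is true. A half-normal prior on $\tau$ removes this inconsistency, and we identify the resulting limit whether or not the parametric model is true.

Earlier work falls into three groups. The first concerns Bayes factors against extended models; see Berger and Guglielmi (2001), Dass and Lee (2004), Ghosal, Lember and van der Vaart (2008) and McVinish, Rousseau and Mengersen (2009). It does not give the limiting posterior of $\theta$.

The second concerns tails. The closest result is that of Tokdar, Jiang and Cunningham (2022), who use (1) with a generalized Pareto family and a different Gaussian prior. They prove a contraction rate for the tail index which is slower than $n^{-1/3}$ however smooth $g$ is. They do not obtain a limit law or a coverage theorem. They do allow finite and unknown smoothness, which we do not. Dombry, Padoan and Rizzelli (2023) prove Bernstein–von Mises theorems given a threshold. The lower bounds of Hall and Welsh (1984) concern larger classes than ours.

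The third supplies related asymptotic theory. The theorems of Castillo (2012) and Bickel and Kleijn (2012) require nonsingular efficient information. Irregular functionals are treated by Knapik, van der Vaart and van Zanten (2011) in Gaussian linear models and by Chen and Liao (2014) for sieve estimators. Golubev and Levit (1996) found exact minimax constants for analytic densities. The role of the determinant is familiar in finite dimensions [Clarke and Barron (1990)], and Bialek, Callan and Strong (1996) computed it heuristically for a log Gaussian prior. Tuo and Wu (2016) showed that an unidentified calibration parameter can converge to the minimizer of a reproducing kernel norm. Our logistic example recalls Diaconis and Freedman (1986), although its cause is different.

Section 2 describes the model. Sections 3 and 4 state the results for the two cases. Section 5 expands the marginal likelihood and proves the results of Section 4. As in Barron and Sheu (1991) and Verdinelli and Wasserman (1998), we approximate by exponential families of growing dimension. Section 6 proves the theorems of Section 3, and Section 7 discusses limitations. Calculations for the examples are in the Appendix.

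**2. The model and the prior.** Let $\Theta\subset\mathbb R^d$ be compact. Let the densities $f_\theta$ be positive on a common open interval and zero outside it. Let $\phi_0=1,\phi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. Then $\|\phi_j\|_\infty=\sqrt{2j+1}$ and $\int|\phi_j'|\le2j\sqrt{2j+1}$, and the supremum of each derivative grows polynomially in $j$. For $w=\sum_{j\ge1}w_j\phi_j$ put

$$g_w=e^w\Big/\int_0^1e^w,\qquad h_{\theta,w}(y)=f_\theta(y)\,g_w(F_\theta(y)),$$

and let $G_w$ be the distribution function of $g_w$.

Fix $\beta>0$ and $0<r\le1$, and define

$$c_j=\exp(\beta j^r),\qquad k=k_n=\big\lfloor(\log n/2\beta)^{1/r}\big\rfloor .$$

Given $\tau$, the prior makes $W=\sum_j\psi_j\phi_j$ with independent $\psi_j\sim N(0,\tau^2/c_j^2)$. The scale $\tau>0$ is either fixed or half-normal. Independently, $\theta$ has prior $\pi$. The reproducing kernel Hilbert space is

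$$\mathscr H=\Big\{w:\ \|w\|_{\mathscr H}^2=\sum_jc_j^2w_j^2<\infty\Big\}.$$

On a ball of $\mathscr H$, each derivative of $w$ is uniformly bounded, and $g_w$ is bounded away from $0$ and $\infty$. If $r<1$, then $\mathscr H$ contains every mean zero function that is analytic on $[0,1]$.

The data $Y_1,\ldots,Y_n$ are independent with density $p$ and distribution function $P$. The marginal likelihood is

$$M_n(\theta,\tau)=E\prod_{i=1}^nh_{\theta,W}(Y_i),$$

where the expectation is over $W$ given $\tau$.

**3. Parameters that change the tails.**

3.1. *The main theorems.* Let $p=h_{\theta_0,w_0}$, where $\theta_0$ is interior to $\Theta$ and $w_0\in\mathscr H$. Write $g_0=g_{w_0}$ and $U_i=F_{\theta_0}(Y_i)$. In this section $\pi$ has a continuous positive density on $\Theta$.

Let $s(u)$ be the score of $f_\theta$ at $\theta_0$, evaluated at $y=F_{\theta_0}^{-1}(u)$. The corresponding score of $h_{\theta,w_0}$ is

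$$S(u)=s(u)+w_0'(u)\int_0^us .$$

Let $\Pi_l$ be the projection in $L^2(g_0)$ onto polynomials of degree at most $l$, and put

$$J(l)=\int_0^1(S-\Pi_lS)(S-\Pi_lS)^Tg_0 .$$

Since polynomials are dense, $J(l)\to0$; this is the sense in which the efficient information vanishes. Finally, let $T_\theta=F_{\theta_0}\circ F_\theta^{-1}$ and $b_\theta=\log T_\theta'$. We use three conditions.

(A1) Near $\theta_0$, $F_\theta(y)$ and $\log f_\theta(y)$ have three continuous derivatives in $\theta$. Those of $F_\theta$ are bounded uniformly in $y$. Those of $\log f_\theta$ are dominated by a function with a third moment under $F_{\theta_0}$. The first two derivatives of $f_\theta$ are dominated by an integrable function.

(A2) There is a $C_0$ such that, for all sufficiently small $\varepsilon$ and all $\theta\in\Theta$,

$$\sup_{[\varepsilon,1-\varepsilon]}\big(e^{|b_\theta|}+|b_\theta'|+|b_\theta''|\big)\le\varepsilon^{-C_0},\qquad \sup_{[\varepsilon,1-\varepsilon]}|b_\theta'|\ge|\theta-\theta_0|\,\varepsilon^{-1/C_0}.$$

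(A3) Each $J(l)$ is nonsingular, and $J(l)^{-1/2}J(l')J(l)^{-1/2}\to I$ whenever $l\to\infty$ and $l'/l\to1$.

Condition (A2) says that a wrong $\theta$ leaves a singularity at an end of the unit interval. Condition (A3) says that information is lost gradually as polynomials are added. Put

$$J=J(k),\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n(S-\Pi_kS)(U_i),\qquad \hat\theta_n=\theta_0+n^{-1/2}J^{-1}\Delta_n .$$

THEOREM 3.1. *Assume* (A1)–(A3) *and one of the following:*

(i) *$\tau$ is fixed;*

(ii) *$\tau$ is half-normal, $w_0\ne0$ and $\sum_jjc_j^2w_{0j}^2<\infty$.*

*Then the total variation distance between the posterior of $\theta$ and $N(\hat\theta_n,(nJ)^{-1})$ tends to $0$ in probability, and*

$$(nJ)^{1/2}(\hat\theta_n-\theta_0)\to N(0,I)\quad\text{in distribution}.$$

*In case* (i) *the convergence is uniform over any set of pairs $(\theta_0,w_0)$ on which $\|w_0\|_{\mathscr H}$ is bounded, $\theta_0$ stays away from the boundary and* (A1)–(A3) *hold uniformly.*

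It follows that, for $\alpha\neq0$, posterior quantile intervals for $\alpha^T\theta$ have asymptotically exact coverage. The posterior median of $\alpha^T\theta$ is asymptotically normal about $\alpha^T\theta_0$ with variance $\sigma_n^2=\alpha^TJ^{-1}\alpha/n$. The next theorem shows that this variance is optimal. By a *loss* we mean a bounded, continuous, even function $L\ge0$ that is nondecreasing on $[0,\infty)$. Let $Z\sim N(0,1)$.

THEOREM 3.2. *Assume* (A1) *and* (A3). *For every loss $L$ and every sequence of estimators $\tilde a_n$,*

$$\liminf_n\ \sup_{|\theta-\theta_0|+\|w-w_0\|_{\mathscr H}\le1/\log n}E_{\theta,w}\,L\Big(\frac{\tilde a_n-\alpha^T\theta}{\sigma_n}\Big)\ge E\,L(Z).$$

3.2. *The tail index.* Consider the generalized Pareto family $F_\theta(y)=1-(1+y/\lambda)^{-1/\xi}$, $y>0$. Here $\theta=(\xi,\lambda)$ and $\Theta\subset(0,\infty)^2$.

COROLLARY 3.1. *If $0<\xi_0<1$, then* (A1)–(A3) *hold. Under* (i) *or* (ii) *of Theorem* 3.1, *the normal approximation to the posterior of $\xi$ has variance asymptotic to*

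$$\frac{(1+\xi_0)^2k^2}{n\,g_0(1)} .$$

*Moreover, let $\Theta_0$ be a compact subset of $\operatorname{int}\Theta\cap\{\xi<1\}$ with nonempty interior, and let $R>0$. For every loss $L$,*

$$\lim_n\ \inf_{\tilde\xi_n}\ \sup_{\theta\in\Theta_0,\ \|w\|_{\mathscr H}\le R}E_{\theta,w}\,L\Big(\frac{\sqrt{ng_w(1)}}{(1+\xi)k}\,(\tilde\xi_n-\xi)\Big)=E\,L(Z), \tag{2}$$

*and the posterior median attains this limit for every fixed $\tau$.*

For $c_j=2^j$ the rate is $(\log n)/\sqrt n$.

3.3. *The normal family.* Let $F_\theta$ be $N(\mu,\sigma^2)$ with $\theta=(\mu,\log\sigma)$.

COROLLARY 3.2. *Conditions* (A1)–(A3) *hold. Under* (i) *or* (ii) *of Theorem* 3.1, *the parameters*

$$\log\sigma-\frac{\mu}{4\sigma_0\sqrt{\log k}}\qquad\text{and}\qquad\log\sigma+\frac{\mu}{4\sigma_0\sqrt{\log k}}$$

*are asymptotically independent and normal under the posterior, with variances $k^2/(4ng_0(0))$ and $k^2/(4ng_0(1))$.*

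Each tail thus determines one combination of location and scale. The body of $g_0$ does not enter the limiting variances.

**4. Parameters that can be absorbed.** We turn to the opposite situation. In this section $\pi$ is any prior with support $\Theta$, and $\Theta$ may be finite.

(B) For each $\theta\in\Theta$ there is a $w_\theta\in\mathscr H$ with $p=h_{\theta,w_\theta}$. The map $\theta\mapsto w_\theta$ is continuous in $\mathscr H$ and Lipschitz in the supremum norm.

Define

$$B(w)=\frac1\pi\int_0^1\frac{\log g_w(u)}{\sqrt{u(1-u)}}\,du .$$

We say that the posterior *concentrates* on a set if the posterior probability of each of its neighborhoods tends to $1$ in probability.

THEOREM 4.1. *Assume* (B).

(i) *If $\tau$ is fixed, then uniformly in $\theta,\theta'\in\Theta$,*

$$\log\frac{M_n(\theta,\tau)}{M_n(\theta',\tau)}=\frac k2\{B(w_{\theta'})-B(w_\theta)\}+o_P(k),$$

*and the posterior concentrates on the minimizers of $B(w_\theta)$.*

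(ii) *If $\tau$ is half-normal, the posterior concentrates on the minimizers of*

$$\Psi(\theta)=\|w_\theta\|_{\mathscr H}^2\exp B(w_\theta).$$

*Both statements also hold for the basis $\phi_j(u)=\sqrt2\cos(\pi ju)$, $j\geq1$, with $B(w)=\int_0^1\log g_w$.*

The cosine basis makes the meaning of (i) clearest. There $B(w_\theta)=-D(f_\theta\|p)$, where $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. The posterior therefore concentrates on the members of the family *farthest* from $p$. If $p=f_{\theta_0}$, the Bayes factor in favor of any wrong center against the true one tends to infinity in probability. In case (ii), by contrast, $\Psi(\theta)=0$ exactly when $f_\theta=p$. This gives a new reason for the hyperprior recommended by Verdinelli and Wasserman.

The inconsistency also occurs with the Legendre basis.

COROLLARY 4.1. *Use the Legendre basis with $c_j=2^j$ and fixed $\tau$. Let $F_\theta(y)=1/(1+e^{\theta-y})$ and $p=f_{\theta_0}$, and let $\Theta$ be a compact interval containing $\theta_0\pm\log9$. Then the posterior concentrates on $\{\theta_0-\log9,\ \theta_0+\log9\}$.*

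**5. The marginal likelihood.** The letters $c$ and $C$ denote positive constants. Put $N=k\log n$, and write $\tilde O(a)$ for $O(N^Ca)$ and $\tilde O_P(a)$ for $O_P(N^Ca)$. Let

$$m=\lceil9^{1/r}(k+1)\rceil,\qquad l_\pm=\lfloor k(1\pm(\log n)^{-1/2})\rfloor,\qquad \mathscr T=[N^{-2},N].$$

Let $D$ be the $m\times m$ diagonal matrix with entries $D_j=c_j^2/(n\tau^2)$. For large $n$ and all $\tau\in\mathscr T$,

$$D_j\le\nu^2\ \ (j\le l_-),\qquad D_j\ge\nu^{-2}\ \ (j>l_+),\qquad\text{where }\nu=e^{-c\sqrt{\log n}}. \tag{3}$$

Note that $\tilde O(\nu)=o(1)$.

Given $\theta$ and a reference function $w\in\mathscr H$, define $z,\zeta\in\mathbb R^m$ by

$$z_j=n^{-1/2}\sum_{i=1}^n\Big\{\phi_j(F_\theta(Y_i))-\int\phi_jg_w\Big\},\qquad \zeta_j=\sqrt n\,D_jw_j=\sqrt{D_j}\,c_jw_j/\tau .$$

Let $\Gamma$ be the covariance matrix of $(\phi_1,\ldots,\phi_m)$ under $g_w$, and let $\Gamma_l$ be its leading $l\times l$ block. Their eigenvalues lie between $\min g_w$ and $\max g_w$. Put $\chi_l=z_{\le l}^T\Gamma_l^{-1}z_{\le l}$.

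5.1. *Four lemmas.* The first two are deterministic. In particular, $h_{\theta,w}$ need not be the true density.

LEMMA 5.1. *Fix $R,\delta>0$. Uniformly over $\tau\in\mathscr T$, $\|w\|_{\mathscr H}\le R$, and all $\theta$ and data with $|z|\le n^{1/2-\delta}$,*

$$
\begin{aligned}
\log M_n(\theta,\tau)={}&\sum_i\log h_{\theta,w}(Y_i)-\tfrac12\log\det(I+D^{-1}\Gamma)-\frac{1}{2\tau^2}\sum_{j\le m}c_j^2w_j^2\\
&+\tfrac12(z-\zeta)^T(D+\Gamma)^{-1}(z-\zeta)+\tilde O\big((1+|z|^3)/\sqrt n\big).
\end{aligned}\tag{4}
$$

PROOF. Replacing $\psi_j$ by $w_j$ for all $j>m$ changes the log likelihood by at most

$$X=2n\sum_{j>m}\sqrt{2j+1}\,|\psi_j-w_j| .$$

This variable is independent of $\psi_1,\ldots,\psi_m$. Since $c_m\ge n^{9/2}$, we have $\sum_{j>m}\sqrt{2j+1}/c_j=O(n^{-4})$, and so $Ee^{\pm X}=1+O(1/n)$. Up to this factor,

$$M_n(\theta,\tau)=\prod_ih_{\theta,w}(Y_i)\;E\exp\{z^Tx-n\Lambda(x/\sqrt n)\}. \tag{5}$$

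Here $x\sim N(-\sqrt n\,w_{\le m},D^{-1})$, and $\Lambda$ is the cumulant generating function of the centered vector $(\phi_1,\ldots,\phi_m)$ under $g_w$. Because $\|\sum_{j\le m}v_j\phi_j\|_\infty\le(m+1)|v|$,

$$n\Lambda(x/\sqrt n)=\tfrac12x^T\Gamma x+O(m|x|^3/\sqrt n)\qquad\text{for }m|x|\le\sqrt n. \tag{6}$$

If $n\Lambda(x/\sqrt n)$ is replaced by $\frac12x^T\Gamma x$, the logarithm of the expectation in (5) is exactly the sum of the second, third and fourth terms of (4). This sum is at least $-CN^4$.

Let $\rho=C_1(|z|+N^3)$. On $|x|\le\rho$, (6) shows that the replacement changes the exponent by $\tilde O((1+|z|^3)/\sqrt n)$. The functions $n\Lambda(x/\sqrt n)$ and $\frac12x^T\Gamma x$ are convex, vanish at $0$, and are at least $c\rho^2$ on $|x|=\rho$. Hence both are at least $c\rho|x|$ outside the ball. For $C_1\ge2/c$, both integrands are at most $e^{-c\rho^2/2}$ there. This is negligible beside $n^{-1}e^{-CN^4}$. □

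LEMMA 5.2. *Let $a_n(\tau)=\sum_{j\le m}\log(1+1/D_j)$. Uniformly over $\tau,\tau'\in\mathscr T$ and $\|w\|_{\mathscr H}\le R$:*

(a) $a_n(\tau)=O(N)$ *and* $a_n(\tau)-a_n(\tau')=(1+o(1))\,k\log(\tau^2/\tau'^2)$;

(b) $\log\det(I+D^{-1}\Gamma)=a_n(\tau)+kB(w)+o(k)$;

(c) $\chi_{l_-}-C\nu|z|^2\le z^T(D+\Gamma)^{-1}z\le\chi_{l_+}+C\nu|z|^2$.

PROOF. (a) There are $O(k)$ terms, each $O(\log n)$. The derivative of $a_n$ in $\log\tau^2$ is $\sum_j(1+D_j)^{-1}$, which is $k(1+o(1))$ by (3).

(b) The left side equals $a_n(\tau)+\log\det Q$, where

$$Q=I+(D+I)^{-1/2}(\Gamma-I)(D+I)^{-1/2}.$$

The eigenvalues of $Q$ lie in $[c,C]$, and hence so do the ratios of its successive leading minors. By (3), the $j$th ratio is $1+O(\nu)$ for $j>l_+$, and the leading block of size $l_-$ is $\Gamma_{l_-}+O(\nu)$ in operator norm. Since $l_+-l_-=o(k)$, we obtain $\log\det Q=\log\det\Gamma_{l_-}+o(k)$.

Szegő's theorem on leading coefficients of orthogonal polynomials [Szegő (1975), Theorem 12.7.1] gives, for continuous positive $g_w$,

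$$\frac{\det\Gamma_l}{\det\Gamma_{l-1}}=\min_{v\in\operatorname{span}(\phi_0,\ldots,\phi_{l-1})}\int(\phi_l-v)^2g_w\to e^{B(w)}. \tag{7}$$

The logarithm of the minimum is 1-Lipschitz in $\log g_w$ for the supremum norm, and balls of $\mathscr H$ are precompact in that norm. The convergence is therefore uniform, and (b) follows.

(c) The middle term is the maximum of $2z^Tv-v^T(D+\Gamma)v$. For the lower bound take $v=\Gamma_{l_-}^{-1}z_{\le l_-}$, padded with zeros. The maximizer satisfies $v^T(D+\Gamma)v\le C|z|^2$, so its part beyond $l_+$ has norm at most $C\nu|z|$. Discarding that part and the term $v^TDv$ gives the upper bound. □

LEMMA 5.3. *Assume* (B) *and take $w=w_\theta$. If $k/2\le l=l_n\le m$, then $\sup_\theta|\chi_l/l-1|\to0$ in probability. In particular, $\sup_\theta|z|^2=O_P(k)$.*

The proof is in the Appendix.

LEMMA 5.4. *Suppose that, with probability tending to $1$, the prior expectation of $\prod_i(h_{\theta,W}/p)(Y_i)$ is at least $e^{-CN}$. Then nonrandom sets of prior probability $O(e^{-cN^2})$ have posterior probability $o_P(1)$. Moreover, the posterior probability that*

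$$\tau\le N,\qquad\|W'\|_\infty+\|W''\|_\infty\le\tau N,\qquad\|G_W\circ F_\theta-P\|_\infty\le2n^{-2/5} \tag{8}$$

*tends to $1$ in probability.*

PROOF. The integral of the likelihood ratio over a set has expectation at most the prior probability of that set. Markov's inequality gives the first claim. The first two inequalities in (8) follow from Gaussian tail bounds.

Let $A_n$ be the event that the empirical distribution function is uniformly within $n^{-2/5}$ of $P$. Its probability tends to $1$. If the last inequality in (8) fails, the Dvoretzky–Kiefer–Wolfowitz inequality gives $A_n$ probability at most $2\exp(-2n^{1/5})$ under $h_{\theta,W}$. This bounds the expectation of $1_{A_n}$ times the integral of the likelihood ratio over such parameters, and Markov's inequality applies again. □

If (8) holds and $\tau<N^{-2}$, then $\|W\|_\infty\le1/N$ and $\|F_\theta-P\|_\infty=O(1/N)$. We may therefore restrict to $\tau\in\mathscr T$ on any set of $\theta$ where $\|F_\theta-P\|_\infty$ is bounded away from $0$.

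5.2. *The limit of the posterior.*

PROOF OF THEOREM 4.1. Apply the lemmas with $w=w_\theta$, so that $h_{\theta,w}=p$. The set of the $w_\theta$ is compact in $\mathscr H$, so $\sum_{j>l_-}c_j^2w_{\theta j}^2\to0$ uniformly. By (3),

$$\zeta^T(D+\Gamma)^{-1}\zeta\le\tau^{-2}\sum_{j\le m}\frac{D_j}{D_j+c}\,c_j^2w_{\theta j}^2=o(\tau^{-2}).$$

Lemmas 5.2(c) and 5.3 give $z^T(D+\Gamma)^{-1}z=k+o_P(k)$. The cross term is $o_P(k+\tau^{-2})$ by the Cauchy–Schwarz inequality. Hence, uniformly on $\Theta\times\mathscr T$,

$$\log\frac{M_n(\theta,\tau)}{\prod_ip(Y_i)}=\frac{k-a_n(\tau)}2-\frac k2B(w_\theta)-\frac{\|w_\theta\|_{\mathscr H}^2}{2\tau^2}+o_P(k+\tau^{-2}). \tag{9}$$

This proves (i), since $B(w_\theta)$ is continuous and $\pi$ charges every neighborhood of a minimizer.

For (ii), put $t=k\tau^2$. Every fixed nondegenerate interval of values of $t$ has prior probability at least $ck^{-1/2}$, so (9) verifies the hypothesis of Lemma 5.4. By Lemma 5.2(a), up to a term free of $\theta$ and $\tau$,

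$$\log M_n(\theta,\tau)=-\frac k2\Big\{\log t+\frac{\|w_\theta\|_{\mathscr H}^2}{t}+B(w_\theta)+o_P\Big(1+|\log t|+\frac1t\Big)\Big\}. \tag{10}$$

The infimum over $t$ of the first three terms in braces is $1+\log\Psi(\theta)$.

Fix $\gamma>\min\Psi$. On the compact set $\{\Psi\ge\gamma\}$, both $\|w_\theta\|_{\mathscr H}$ and $\|F_\theta-P\|_\infty$ are bounded away from $0$. There we may take $\tau\in\mathscr T$, and

$$\log t+\|w_\theta\|_{\mathscr H}^2/t\ge c(|\log t|+1/t)-C. \tag{11}$$

The braces in (10) are therefore at least $1+\log\gamma-o_P(1)$ on this set.

On the other hand, there are a neighborhood of a minimizer of $\Psi$ and a fixed interval of $t$ on which the braces are at most $1+\log\gamma-c+o_P(1)$. This remains true if $\min\Psi=0$. The posterior probability of $\{\Psi\ge\gamma,\ \tau\in\mathscr T\}$ is thus $O_P(\sqrt k\,e^{-ck})$, which proves (ii).

The cosine basis satisfies the same upper bounds on $\phi_j$ and its derivatives. Its first $l+1$ elements span the polynomials of degree at most $l$ in $\cos\pi u$. In that variable, Szegő's theorem gives (7) with $B(w)=\int_0^1\log g_w$. The rest of the proof is unchanged. □

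PROOF OF COROLLARY 4.1. Take $\theta_0=0$. The density of $F_\theta(Y)$ is $e^\theta\{1+(e^\theta-1)u\}^{-2}$. Let $w_\theta$ be its centered logarithm. The substitution $u=\sin^2\omega$ gives

$$B(w_\theta)=\theta-4\log\{(1+e^{\theta/2})/2\}=-4\log\cosh(\theta/4).$$

For $\theta\ne0$, Rodrigues' formula gives

$$|w_{\theta j}|=\frac{\sqrt{2j+1}}j\int_{-1}^1\Big\{\frac{1-x^2}{2(\coth(|\theta|/2)-x)}\Big\}^jdx .$$

This increases with $|\theta|$. Its $j$th root tends to the maximum of the expression in braces, which is $\tanh(|\theta|/4)$. That number is below $1/2$ exactly when $|\theta|<\log9$.

Thus (B) holds on compact subintervals of $(-\log9,\log9)$. Since $B(w_\theta)$ decreases strictly in $|\theta|$, Theorem 4.1(i) applied on $|\theta|\le\log9-\varepsilon/2$ shows that $|\theta|\le\log9-\varepsilon$ has posterior probability $o_P(1)$. Also, (9) verifies the hypothesis of Lemma 5.4.

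Now let $|\theta|\ge\log9+\varepsilon$. There is a $q>1/2$ such that $|w_{\theta j}|\ge q^j$ for all such $\theta$ and all large $j$. Suppose (8) holds. Comparing the increments of $G_W$ and $G_{w_\theta}$ over intervals of length $n^{-1/5}$ gives

$$\|\log g_W-\log g_{w_\theta}\|_\infty=O(Nn^{-1/5}),$$

uniformly on $\Theta$. Hence $|\psi_j-w_{\theta j}|\le n^{-1/6}$ for all $j$ when $n$ is large. For $j=\lfloor(\log_2n)/7\rfloor$ this forces $2^j|\psi_j|\ge(2q)^j/2\ge n^c$. That event has prior probability $O(e^{-N^2})$, so Lemma 5.4 excludes it. □

**6. Asymptotic normality and efficiency.** Throughout this section the reference function is $w_0$, for every $\theta$. The determinant in (4) is then free of $\theta$. Variances are taken under $g_0$, and we identify a polynomial, up to its constant term, with its vector of Legendre coefficients.

By (A3) there is an $\varepsilon>0$ such that $J(l')\ge J(l)/2$ for large $l$ and $l\le l'\le(1+\varepsilon)l$. Iteration gives

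$$J\ge cN^{-C}I. \tag{12}$$

Let $I_0=\operatorname{Var}S$, and let $A$ be the $m\times d$ covariance matrix between $(\phi_1,\ldots,\phi_m)$ and $S$. Its operator norm is bounded. For $\alpha\in\mathbb R^d$ put

$$v_\alpha=(D+\Gamma)^{-1}A\alpha,\qquad J_\tau=I_0-A^T(D+\Gamma)^{-1}A .$$

The next lemma says that the prior acts like truncation at degree $k$.

LEMMA 6.1. *Uniformly in $\alpha\neq0$ and $\tau\in\mathscr T$,*

$$\alpha^TJ_\tau\alpha\sim\alpha^TJ\alpha,\qquad v_\alpha^TDv_\alpha+\operatorname{Var}(v_\alpha-\Pi_k\alpha^TS)=o(\alpha^TJ\alpha).$$

PROOF. Let $|\alpha|=1$. The quantity $\alpha^TJ_\tau\alpha$ is the minimum of $\operatorname{Var}(\alpha^TS-v)+v^TDv$, attained at $v_\alpha$. Taking $v=\Pi_{l_-}\alpha^TS$ shows that it is at most $\alpha^TJ(l_-)\alpha+O(\nu)$.

Since $v_\alpha^TDv_\alpha\le C$, the part of $v_\alpha$ beyond $l_+$ has norm $O(\nu)$. By Pythagoras' theorem,

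$$\alpha^TJ_\tau\alpha=\alpha^TJ(l_+)\alpha+\operatorname{Var}(v_\alpha-\Pi_{l_+}\alpha^TS)+v_\alpha^TDv_\alpha+O(\nu).$$

Also $\operatorname{Var}\{(\Pi_{l_+}-\Pi_k)\alpha^TS\}=\alpha^T\{J-J(l_+)\}\alpha$. Both claims now follow from (A3) and (12). □

PROOF OF THEOREM 3.1. We first expand $M_n$ near $\theta_0$, then show that the posterior lives there, and finally treat the two cases.

Fix $0<\delta<1/2$. Let $|\theta-\theta_0|\le n^{-\delta}$ and $\eta=\sqrt n(\theta-\theta_0)$. Put $S_n=n^{-1/2}\sum_iS(U_i)$, and let $z_0$ be the value of $z$ at $\theta_0$, so that $|z_0|=O_P(\sqrt k)$. By (A1) and Taylor's theorem, uniformly in such $\theta$,

$$\sum_i\log\frac{h_{\theta,w_0}}p(Y_i)=\eta^TS_n-\tfrac12\eta^TI_0\eta+O_P(n^{-\delta}|\eta|^2). \tag{13}$$

The integral $\int\phi_j(F_\theta)h_{\theta,w_0}$ does not depend on $\theta$. Differentiating it shows that the mean of $\partial_\theta\phi_j(F_\theta(Y))$ at $\theta_0$ is minus the $j$th row of $A$. For $j\le m$, the first two $\theta$-derivatives of $\phi_j(F_\theta(y))$ are $\tilde O(1)$. Taylor's theorem and Chebyshev's inequality therefore give

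$$z=z_0-A\eta+\tilde O_P(n^{-\delta}|\eta|). \tag{14}$$

Thus Lemma 5.1 applies, with $\delta/2$ in place of $\delta$, with probability tending to $1$. Insert (13) and (14) into (4), and use $\zeta^T(D+\Gamma)^{-1}\zeta\le\|w_0\|_{\mathscr H}^2/\tau^2=\tilde O(1)$. Uniformly in $\theta$ and $\tau\in\mathscr T$,

$$\log\frac{M_n(\theta,\tau)}{M_n(\theta_0,\tau)}=\eta^T\Xi_\tau-\tfrac12\eta^TJ_\tau\eta+\tilde O_P\big(n^{-\delta}(1+|\eta|^2)\big),$$

where $\Xi_\tau=S_n-A^T(D+\Gamma)^{-1}(z_0-\zeta)$. In terms of $x=J^{1/2}\eta$, Lemma 6.1 and (12) turn this into

$$\log\frac{M_n(\theta,\tau)}{M_n(\theta_0,\tau)}=x^TJ^{-1/2}\Xi_\tau-\tfrac12|x|^2+o_P(1+|x|^2). \tag{15}$$

The range of $x$ contains a ball about $0$ whose radius tends to infinity.

Next we localize. Restrict to $|\eta|\le1$ and, in case (ii), to $1\le k\tau^2\le2$. This set has prior probability at least $e^{-CN}$. On it, (4) and (13) give $M_n(\theta,\tau)\ge e^{-CN}\prod_ip(Y_i)$ with probability tending to $1$. By Lemma 5.4 we may assume (8).

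Put $\tilde T=G_{w_0}^{-1}\circ G_W$. The last part of (8) gives $\|\tilde T-T_\theta\|_\infty=O(n^{-2/5})$. We have $g_W\le1+\|W'\|_\infty$ and

$$\tilde b:=\log\tilde T'=\log g_W-(\log g_0)\circ\tilde T .$$

It follows that $\tilde T'$, $\tilde b'$, $\tilde b''$ and $\tilde T'''$ are all $\tilde O(1)$.

Let $\varepsilon=n^{-1/(60C_0)}$. By (A2), $T_\theta'''=O(\varepsilon^{-3C_0})$ on $[\varepsilon,1-\varepsilon]$. First and second differences with step $n^{-2/15}$ then give, on that interval,

$$|T_\theta'-\tilde T'|+|T_\theta''-\tilde T''|=\tilde O(n^{-2/15}\varepsilon^{-3C_0}).$$

Since $T_\theta'\ge\varepsilon^{C_0}$ there,

$$b_\theta'-\tilde b'=\frac{(T_\theta''-\tilde T'')+\tilde b'\,(\tilde T'-T_\theta')}{T_\theta'}=\tilde O(n^{-1/15}).$$

Hence $b_\theta'=\tilde O(1)$ on $[\varepsilon,1-\varepsilon]$, and the second part of (A2) yields $|\theta-\theta_0|=\tilde O(\varepsilon^{1/C_0})$. For a small enough $\delta$, the posterior probability of $|\theta-\theta_0|\le n^{-\delta}$ therefore tends to $1$. In case (ii) we have $F_{\theta_0}\ne P$, so we may also restrict to $\tau\in\mathscr T$.

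The vector $J^{-1/2}(S-\Pi_kS)(U_1)$ has mean $0$, covariance $I$ and, by (12), third absolute moment $\tilde O(1)$. Lyapunov's theorem gives $J^{-1/2}\Delta_n\to N(0,I)$, which is the second assertion. To compare $\Xi_\tau$ with $\Delta_n$, write

$$\alpha^T(\Xi_\tau-\Delta_n)=(\Pi_k\alpha^TS-v_\alpha)^Tz_0+v_\alpha^T\zeta, \tag{16}$$

and let $\alpha$ be any column of $J^{-1/2}$. By Lemma 6.1, the first term has mean $0$ and variance $o(1)$. The second is at most $(v_\alpha^TDv_\alpha)^{1/2}\|w_0\|_{\mathscr H}/\tau=o(1/\tau)$ in absolute value.

In case (i), we may therefore replace $\Xi_\tau$ by $\Delta_n$ in (15). The prior density is continuous and positive at $\theta_0$, so dominated convergence gives the total variation statement. The bounds used depend on $(\theta_0,w_0)$ only through $\|w_0\|_{\mathscr H}$, the distance to the boundary, and the constants and rate of convergence in (A1)–(A3). This proves the uniformity.

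In case (ii) we must first locate $\tau$. By (16) and the Cauchy–Schwarz inequality, $|J^{-1/2}\Xi_\tau|=o_P(\sqrt k+1/\tau)$ uniformly on $\mathscr T$. Integrating (15) gives

$$\log\int_{|\theta-\theta_0|\le n^{-\delta}}M_n(\theta,\tau)\,\pi(d\theta)=\log M_n(\theta_0,\tau)-\tfrac12\log\det(nJ)+o_P(k+\tau^{-2}).$$

Condition (B) holds for the one-point set $\{\theta_0\}$, so (10) and (11) apply to $M_n(\theta_0,\tau)$. Comparison with $1\le k\tau^2\le2$ shows that, for a large constant $C_2$, the posterior probability of $1/C_2\le k\tau^2\le C_2$ tends to $1$.

It remains to show that (16) is $o_P(1)$ uniformly on this window. The derivative of $v_\alpha$ in $\log\tau^2$ is $\dot v=(D+\Gamma)^{-1}Dv_\alpha$, and

$$E(\dot v^Tz_0)^2=\dot v^T\Gamma\dot v\le v_\alpha^TDv_\alpha=o(1).$$

The window has bounded length in $\log\tau^2$. Integrating $|\dot v^Tz_0|$ over it shows that the first term of (16) is uniformly $o_P(1)$. For the second term, split the sum at $l_-$:

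$$|v_\alpha^T\zeta|\le\tilde O(\nu)+(v_\alpha^TDv_\alpha)^{1/2}\Big(C_2k\sum_{j>l_-}c_j^2w_{0j}^2\Big)^{1/2}=o(1).$$

So the conditional posterior of $\theta$ given $\tau$ approaches $N(\hat\theta_n,(nJ)^{-1})$ uniformly on the window, and hence so does the marginal posterior. □

PROOF OF THEOREM 3.2. For fixed $t\in\mathbb R$ put

$$\eta=\frac{tJ^{-1}\alpha}{(\alpha^TJ^{-1}\alpha)^{1/2}},\qquad x=-\Pi_{l_-}\eta^TS,\qquad \theta_t=\theta_0+\frac\eta{\sqrt n},\qquad w_t=w_0+\frac x{\sqrt n},$$

where the constant term of $x$ is dropped. Then $\alpha^T(\theta_t-\theta_0)=t\sigma_n$. By (12), $|\eta|+|x|=\tilde O(1)$. By (3) with $\tau=1$, $\|w_t-w_0\|_{\mathscr H}=\tilde O(\nu)$. Thus $(\theta_t,w_t)$ eventually lies in the stated neighborhood.

The log likelihood ratio of $(\theta_t,w_t)$ to $(\theta_0,w_0)$ is the left side of (13) plus $z^Tx-n\Lambda(x/\sqrt n)$. By (6), (13) and (14), none of which uses (A2), it equals

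$$\eta^TS_n+z_0^Tx-\tfrac12\operatorname{Var}(\eta^TS+x)+o_P(1).$$

The variance is $\eta^TJ(l_-)\eta$, which tends to $t^2$ by (A3). By Lyapunov's theorem, the linear term is $tZ_n$ with $Z_n\to N(0,1)$. The experiments indexed by $t$ are therefore locally asymptotically normal with information $1$.

For such experiments, the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] states that any estimators $\tilde t_n$ satisfy

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{t\in F}E_tL(\tilde t_n-t)\ge E\,L(Z).$$

Apply this to $\tilde t_n=(\tilde a_n-\alpha^T\theta_0)/\sigma_n$. □

**7. Discussion.** In neither case does $\theta$ simply summarize the body of the distribution. In the examples of Section 3 it is a tail parameter, and the posterior estimates it as well as any method can. In Section 4 its limit is set by the prior, and it matters whether $\tau$ is fixed or learned.

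The assumption $w_0\in\mathscr H$ requires infinite smoothness up to the ends of the interval, and this is what permits a nearly parametric rate. A smaller $r$ enlarges $\mathscr H$ at the price of a higher power of $\log n$. We have not treated polynomial weights, adaptation to unknown smoothness, unbounded $\Theta$, or the case $w_0=0$ with a hyperprior in Theorem 3.1. Nor have we treated families, such as the logistic location and scale family, with coordinates of both kinds. Finally, $k$ grows slowly: for $c_j=2^j$ and $n=10^4$ it equals $6$. The limits may therefore be approached slowly, particularly those of Section 4.

## APPENDIX

PROOF OF LEMMA 5.3. For fixed $\theta$, $\chi_l=|n^{-1/2}\sum_iX_i|^2$, where the $X_i\in\mathbb R^l$ are independent and identically distributed with mean $0$, covariance $I$ and norm $O(k)$. Fix an integer $q$ and expand $E(\chi_l-l)^{2q}$ in the coordinates of the $X_i$. Terms in which a sample index occurs exactly once vanish. Terms in which the indices are paired give the moment for a chi-squared variable, up to $\tilde O(1/n)$. The remaining terms total $\tilde O(n^{-1/2})$. Hence the moment is $O(l^q)$, and $\Pr(|\chi_l/l-1|>\varepsilon)=O(k^{-q})$ uniformly in $\theta$. Taking $q>12d$ proves the claim on a net of mesh $k^{-12}$.

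Let $\mathbb U_n$ be the empirical process of the uniform variables $P(Y_i)$. Integration by parts gives

$$z_j=-\int_0^1\mathbb U_n(G_{w_\theta}(u))\,\phi_j'(u)\,du .$$

By Komlós, Major and Tusnády (1975), $\mathbb U_n$ can be coupled with a Brownian bridge with uniform error $O_P(n^{-1/2}\log n)$. Its oscillation over intervals of length $Ck^{-12}$ is therefore $o_P(k^{-4})$. Moving $\theta$ to the nearest point of the net changes $z$ by $o_P(m^2k^{-4})=o_P(1)$, and changes the quadratic form $\Gamma_l$ by a factor $1+o(1)$. The claim follows. Its last assertion is the case $l=m$. □

*Polynomial residuals.* We need three facts for the examples. Let $E_l(f)$ be the distance in $L^2[0,1]$ from $f$ to the polynomials of degree at most $l$. Let $r_l(f)$ be the corresponding residual, scaled to have norm $1$.

First, suppose that the Legendre coefficients of $f$ satisfy $f_{j+1}/f_j\to\pm1$. Since $\int(2u-1)\phi_j\phi_{j+1}\to1/2$, the three-term recurrence gives $\int(2u-1)r_l(f)^2\to\pm1$. The density $r_l(f)^2$ therefore concentrates at the endpoint $e=1$ or $e=0$, respectively, and $\|(g_0-g_0(e))r_l(f)\|_2\to0$. Because $r_l(f)$ is orthogonal in $L^2[0,1]$ to polynomials of degree at most $l$, this gives

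$$\|\Pi_lr_l(f)\|_2\to0,\qquad\int r_l(f)r_l(f^*)g_0=g_0(e)\int r_l(f)r_l(f^*)+o(1) \tag{17}$$

for any nonpolynomial $f^*\in L^2$.

Second, for $j\ge1$ the coefficients of $\log(1-u)$ and of $(1-u)^\xi$, $0<\xi<1$, are respectively

$$-\frac{\sqrt{2j+1}}{j(j+1)}\qquad\text{and}\qquad\sqrt{2j+1}\,\frac{(-\xi)(1-\xi)\cdots(j-1-\xi)}{(1+\xi)(2+\xi)\cdots(j+1+\xi)}. \tag{18}$$

Both follow from Rodrigues' formula. They are asymptotic to negative constants times $j^{-3/2}$ and $j^{-3/2-2\xi}$. The squares of the first telescope, so $E_l(\log(1-u))=1/(l+1)$. Reflection multiplies the $j$th coefficient by $(-1)^j$.

Third, let $\mathscr Lf=(u(1-u)f')'$, so that $\mathscr L\phi_j=-j(j+1)\phi_j$. Suppose $f$ is bounded and $u(1-u)f'$ is absolutely continuous and vanishes at both ends. Integration by parts and Bessel's inequality give

$$E_l(f)\le l^{-2}\|\mathscr Lf\|_2,\qquad E_l(f)^2\le l^{-6}\int u(1-u)\{(\mathscr Lf)'\}^2, \tag{19}$$

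the second when $\mathscr Lf$ is bounded and continuously differentiable on $(0,1)$. In both examples $s$ grows at most logarithmically at the ends and $u(1-u)s'$ is bounded. The first inequality then gives $E_l(S-s)=O(l^{-2})$ in each coordinate. Condition (A1) follows in both examples by direct differentiation.

PROOF OF COROLLARY 3.1. Put $v=1-u$ and $\kappa=\lambda/\lambda_0$. Up to a constant bounded on $\Theta$,

$$b_\theta=(\xi/\xi_0-1)\log v-(1+1/\xi_0)\log\{\kappa+(1-\kappa)v^\xi\}.$$

This gives the first part of (A2). Further,

$$v\,\frac{db_\theta}{dv}=\frac{\xi}{\xi_0}-1-\frac{(1+1/\xi_0)\xi(1-\kappa)v^\xi}{\kappa+(1-\kappa)v^\xi}.$$

Between $v=\varepsilon$ and $v=2\varepsilon$, the last term is multiplied by $2^\xi+o(1)$, uniformly on $\Theta$. At one of these two points the absolute value of the right side is therefore at least $c(|\xi-\xi_0|+|1-\kappa|\varepsilon^\xi)$. Treating $\xi\le(1+\xi_0)/2$ and $\xi>(1+\xi_0)/2$ separately, we obtain

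$$\sup_{[\varepsilon,1-\varepsilon]}|b_\theta'|\ge c|\theta-\theta_0|\,\varepsilon^{-(1-\xi_0)/2}.$$

This proves (A2).

Now write $\xi$ for $\xi_0$. The score for $\xi$ is $-(1+\log v)/\xi$. The score for $\lambda$ is a constant plus a nonzero multiple of $v^\xi$. By (18), their residuals have orders $l^{-1}$ and $l^{-1-2\xi}$.

The $\lambda$ coordinate of $S-s$ is a multiple of $(v-v^{1+\xi})w_0'$. Applying $\mathscr L$ gives a smooth function plus $v^\xi$ times a smooth function, so by (19) its residual is $O(l^{-3})$. Thus $S-s$ is negligible in both coordinates.

Summing the products of the coefficients in (18) gives

$$\int r_l(\log v)\,r_l(v^\xi)\to\varrho=\frac{\sqrt{1+2\xi}}{1+\xi}<1 .$$

By (17), multiplying $J(l)$ on both sides by $\operatorname{diag}(l,l^{1+2\xi})$ gives a matrix with a positive definite limit. This proves (A3). Also $J(l)_{11}\sim g_0(1)/(\xi l)^2$, so

$$\{J(l)^{-1}\}_{11}\sim\frac{\xi^2l^2}{g_0(1)(1-\varrho^2)}=\frac{(1+\xi)^2l^2}{g_0(1)} .$$

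All these estimates are uniform over $\theta_0\in\Theta_0$ and $\|w_0\|_{\mathscr H}\le R$, because $\xi$ stays in a compact subset of $(0,1)$ and each derivative of $w_0$ stays bounded. The uniform part of Theorem 3.1 shows that the maximum risk of the posterior median tends to $E\,L(Z)$. For the lower bound in (2), apply Theorem 3.2 at an interior point of $\Theta_0$ with $w_0=0$. On the shrinking neighborhoods in that theorem, the normalizing factor in (2) is $(1+o(1))/\sigma_n$. □

PROOF OF COROLLARY 3.2. Let $q=\Phi^{-1}(u)$ and let $\varphi$ be the standard normal density. With $a=(\mu-\mu_0)/\sigma_0$ and $\rho=\sigma/\sigma_0$,

$$b_\theta=\log\rho+\tfrac12q^2-\tfrac12(a+\rho q)^2,\qquad b_\theta'=\{(1-\rho^2)q-a\rho\}/\varphi(q).$$

The first part of (A2) is immediate. The second follows by evaluating at $u=\varepsilon$ and $u=1-\varepsilon$, where $\varphi(q)\le\sqrt\varepsilon$.

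The score is $(q/\sigma_0,\,q^2-1)$. We claim that $E_l(f)=o(1/l)$ for each of

$$f=2\sqrt{\log l}\;q-\log u+\log(1-u),\qquad f=q^2+2\log u+2\log(1-u). \tag{20}$$

Put $V=u(1-u)f'$, $\varepsilon=l^{-2}$ and $\omega=\min\{1,u/\varepsilon,(1-u)/\varepsilon\}$. Let $\tilde f$ agree with $f$ on $[\varepsilon,1-\varepsilon]$ and satisfy $\tilde f'=\omega f'$. Apply Hardy's inequality to $f-\tilde f$ and (19) to $\tilde f$. This gives

$$l^2E_l(f)^2\le C\varepsilon^{-1}\int_{\{\omega<1\}}V^2+C\varepsilon\int_0^1\omega^2V'^2. \tag{21}$$

By symmetry it suffices to consider $u\le1/2$. Let $\gamma(u)=u(1-u)/\varphi(q)$. The expansion of Mills' ratio gives, as $u\to0$,

$$\gamma=|q|^{-1}+O(|q|^{-3}),\qquad u\gamma'=O(|q|^{-3}),\qquad |q|\sim\sqrt{2\log(1/u)} .$$

The two functions $V$ are $2\sqrt{\log l}\,\gamma-1$ and $2q\gamma+2(1-2u)$. In both cases $V(\varepsilon t)\to0$ boundedly for $0<t\le1$, so the first term of (21) tends to $0$. Also $uV'$ is uniformly $o(1)$ on $(0,\sqrt\varepsilon]$ and is $O(\sqrt{\log l})$ on $[\sqrt\varepsilon,1/2]$. The second term is therefore $o(1)+O(\sqrt\varepsilon\log l)=o(1)$. This proves the claim.

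The residuals of $\log u$ and $\log(1-u)$ have norm $1/(l+1)$ and concentrate at opposite ends. Hence (17) and (20) give, uniformly in $\alpha\ne0$,

$$\alpha^TJ(l)\alpha\sim\frac4{l^2}\Big\{g_0(0)\Big(\alpha_2-\frac{\alpha_1}{4\sigma_0\sqrt{\log l}}\Big)^2+g_0(1)\Big(\alpha_2+\frac{\alpha_1}{4\sigma_0\sqrt{\log l}}\Big)^2\Big\}.$$

This proves (A3) and gives the stated variances. □

## REFERENCES

BARRON, A. R. and SHEU, C. H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BERGER, J. O. and GUGLIELMI, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* **96** 174–184.

BIALEK, W., CALLAN, C. G. and STRONG, S. P. (1996). Field theories for learning probability distributions. *Phys. Rev. Lett.* **77** 4693–4697.

BICKEL, P. J. and KLEIJN, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40** 206–237.

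CASTILLO, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

CHEN, X. and LIAO, Z. (2014). Sieve M inference on irregular parameters. *J. Econometrics* **182** 70–86.

CLARKE, B. S. and BARRON, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

DASS, S. C. and LEE, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119** 143–152.

DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–67.

DOMBRY, C., PADOAN, S. A. and RIZZELLI, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. Preprint.

GHOSAL, S., LEMBER, J. and VAN DER VAART, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

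GOLUBEV, G. K. and LEVIT, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

KNAPIK, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

MCVINISH, R., ROUSSEAU, J. and MENGERSEN, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36** 337–354.

NAVEAU, P., HUSER, R., RIBEREAU, P. and HANNART, A. (2016). Modeling jointly low, moderate, and heavy rainfall intensities without a threshold selection. *Water Resour. Res.* **52** 2753–2769.

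SMITH, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TOKDAR, S. T., JIANG, S. and CUNNINGHAM, E. L. (2022). Heavy-tailed density estimation. arXiv:2211.09223.

TUO, R. and WU, C. F. J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. *SIAM/ASA J. Uncertain. Quantif.* **4** 767–795.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VERDINELLI, I. and WASSERMAN, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26** 1215–1241.
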